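# Exact Rates in the Uniform Central Limit Theorem for the Grenander Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Grenander estimator is considered as a random measure acting on the unit ball of the Besov space $B^s_{pq}$, where $1<p,q\le\infty$, $s>\max(1/2,1/p)$ and $s\neq1$. For every non-increasing density on $[0,1]$ we find the exact order of its expected distance from the empirical measure, and of the Wasserstein error in its uniform central limit theorem. Both are given by one explicit functional of the density. If the density is bounded and its slope is bounded away from zero, the rate in the limit theorem is $n^{-(2\min(s,1)-1)/6}$. For such densities, the centred difference between the estimator and the empirical measure satisfies a second uniform central limit theorem, with norming $n^{5/6}$, if and only if $s>3/2$.

*MSC 2020 subject classification:* Primary: 60F17, 62G07

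*Key words and phrases:* NPMLE, Kiefer–Wolfowitz theorem, Besov classes, Gaussian approximation.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a law $P$ with distribution function $F$ and non-increasing density $f$ on $[0,1]$. Let $P_n$ be their empirical measure and $F_n$ its distribution function. Grenander (1956) identified the maximum likelihood estimator of $f$ as the left derivative $f_n$ of the least concave majorant $\hat F_n$ of $F_n$. We write $\hat P_n$ for the measure with density $f_n$, and $\|\mu\|_{\mathcal H}=\sup_{h\in\mathcal H}|\int h\,d\mu|$ for a class of functions $\mathcal H$.

Kiefer and Wolfowitz (1976) proved that $\|\hat F_n-F_n\|_\infty=O_{a.s.}((\log n/n)^{2/3})$ when $f$ is positive on $[0,1]$ and has a continuous negative derivative. Under these hypotheses Nickl (2008) showed that

$$\sqrt n\,\|\hat P_n-P_n\|_{\mathcal H}=o_P(1)\tag{1}$$

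for Besov balls $\mathcal H$ in the Donsker range. This yields a uniform central limit theorem (UCLT) for $\sqrt n(\hat P_n-P)$.

For Hölder balls of order $s>1/2$, Söhl (2015) removed the differentiability assumption. He still requires $f$ to be bounded, bounded away from zero and strictly curved. He also obtained $\|\hat P_n-P_n\|_{\mathcal H}=O_P(n^{-2/3})$ for certain classes adapted to $f$, which contain $C^1$ balls under strict curvature. Jankowski (2014) treated single functionals, allowing flat parts and misspecification. For twice differentiable, strictly curved $f$, weighted $L^k$-norms of $\hat F_n-F_n$ are asymptotically normal; see Kulikov and Lopuhaä (2008) and Lopuhaä and Musta (2018).

These results leave open the size of the left side of (1) and the speed of convergence in the UCLT. We determine both, up to constants, at **every** non-increasing density on $[0,1]$, for balls of $B^s_{pq}$ with $1<p,q\le\infty$, $s>\max(1/2,1/p)$ and $s\ne1$. The density may be unbounded, discontinuous, partly flat, or zero near the right endpoint. The bounds are non-asymptotic, with constants independent of $f$. For $s<1$ they also show that no estimator taking values in the monotone densities does better by more than a constant factor, at any $f$, once $n$ is large.

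For bounded, strictly curved $f$ the result is

$$E\|\hat P_n-P_n\|_{\mathcal H}\asymp n^{-(1+\min(s,1))/3},\tag{2}$$

and in this case it covers every ball considered by Nickl with $s\ne1$. For such $f$ we then identify the leading term of $\hat P_n-P_n$ when $s>1$. We also prove a UCLT for its fluctuations when $s>3/2$, and show that this threshold is sharp.

The main tool is a bound for the increments of $\hat F_n-F_n$ that holds for all concave $F$ (Lemma 2). It uses a local bandwidth determined by $f$, in the spirit of the adaptivity results for $f_n$ of Birgé (1989) and Cator (2008). Our lower bounds come from concavity alone. An analogous obstruction to Gaussian approximation, caused by positivity, appears in the preprint [20].

## 2 Main Results

We denote by $\|\cdot\|_p$ the norm of $L^p(\mathbb R)$, by $\|\cdot\|_{k,\Pr}$ the $L^k$-norm of a random variable, and by $p'$ the exponent conjugate to $p$. Sequences are indexed by $j\ge0$, and $n\geq2$. The symbols $\lesssim$ and $\asymp$ denote one- and two-sided inequalities up to positive constants. We put $\bar s=\min(s,1)$. The $P$-Brownian bridge is $G_P$, and convergence in law in $\ell^\infty(\mathcal H)$ is understood as in van der Vaart and Wellner (1996).

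**Definition 1 (Besov balls)** *Let $\psi_0$ be a real Schwartz function whose Fourier transform is one on $[-1,1]$ and zero outside $[-2,2]$. Put $\psi_j=2^j\psi_0(2^j\cdot)-2^{j-1}\psi_0(2^{j-1}\cdot)$ for $j\ge1$. For $s\in\mathbb R$ and $1\le p,q\le\infty$ set*

$$\|h\|_{s,p,q}=\big\|\big(2^{js}\|\psi_j*h\|_p\big)_j\big\|_{\ell^q}.$$

*For $s>0$, the class $\mathcal H=\mathcal H^s_{pq}$ consists of the restrictions to $[0,1]$ of the functions with $\|h\|_{s,p,q}\le1$. We call $(s,p,q)$ admissible if either $s>\max(1/2,1/p)$, or $s=1/p$, $p<2$ and $q=1$.*

Every bounded subset of $B^s_{pq}([0,1])$ lies in a multiple of $\mathcal H$. For admissible parameters we use the continuous representatives, and $\mathcal H$ is $P$-Donsker. If $f$ is bounded, $G_P$ has a version with bounded, uniformly continuous paths on $\mathcal H$ for every $s>1/2$. For these facts see Nickl and Pötscher (2007) and Proposition 1 in Nickl (2008). The theorem to be sharpened is the following.

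**Theorem 1 (Nickl (2008))** *Suppose that $f$ is continuously differentiable on $[0,1]$, with $f>0$ and $f'<0$ there. If $(s,p,q)$ is admissible, then (1) holds and $\sqrt n(\hat P_n-P)\to_dG_P$ in $\ell^\infty(\mathcal H)$.*

We measure the errors in its two conclusions by

$$d_n=\sqrt n\,E\|\hat P_n-P_n\|_{\mathcal H},\qquad e_n=\inf E\|\sqrt n(\hat P_n-P)-G_P\|_{\mathcal H}.$$

The infimum is over all couplings of the sample with $G_P$. Thus $e_n$ is the Wasserstein distance in the UCLT.

**Definition 2 (Flat pairs)** *Let $a(x,u)=nP(x-u,x]$ and $b(x,u)=nP(x,x+u]$. The pair $(x,u)$ is flat if*

$$0<u\le x,\qquad b(x,u)\ge1,\qquad \sqrt{a(x,u)}-\sqrt{b(x,u)}\le1.$$

*Let $w_j(x)=\sqrt{P(x,x+2^{-j}]}$ if $(x,2^{-j})$ is flat, and $w_j(x)=0$ otherwise. Put $w=\sup_jw_j$, and let $A_j$ replace a function by its averages over the dyadic intervals of length $2^{-j}$. Define*

$$\rho_n=\begin{cases}\big\|\big(2^{j(1-s)}\|w_j\|_{p'}\big)_j\big\|_{\ell^{q'}},& s<1,\\[4pt] \big\|\big(2^{j(1-s)}\|A_jw\|_{p'}\big)_j\big\|_{\ell^{q'}},& s>1.\end{cases}$$

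At a flat pair, the difference between the expected counts on the two sides of $x$ is at most of the order of their sampling error. Our main theorem says that these pairs determine both $d_n$ and $e_n$.

**Theorem 2** *Let $1<p,q\le\infty$, $s>\max(1/2,1/p)$ and $s\ne1$. There are constants $c,C>0$, depending only on $s,p,q$, such that for every non-increasing density $f$ on $[0,1]$ and every $n\ge2$,*

$$c\rho_n\le d_n\le C\big(\rho_n+n^{1/2-\bar s}\big),\tag{3}$$

$$c\rho_n\le e_n\le C\big(\rho_n+n^{1/2-\bar s}\log n\big).\tag{4}$$

*If $s<1$, both lower bounds remain true when $\hat P_n$ is replaced by any estimator that has a non-increasing probability density on $[0,1]$. If $f$ is bounded, (4) also holds for $1/2<s\le1/p$, with $C$ depending in addition on $\|f\|_\infty$.*

At each fixed density the additive terms are negligible.

**Corollary 1** *Let $1<p,q\le\infty$, $s>\max(1/2,1/p)$ and $s\ne1$. Every non-increasing density on $[0,1]$ satisfies*

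$$\liminf_n\,n^{(2\bar s-1)/6}\rho_n>0.\tag{5}$$

*Hence $d_n\asymp e_n\asymp\rho_n$ for all sufficiently large $n$, with constants depending only on $s,p,q$. These sequences tend to zero if and only if there is no nondegenerate interval on which $f$ is a positive constant.*

The fastest rate permitted by (5) is attained under the strict curvature condition

$$f\le M,\qquad f(x)-f(y)\ge\kappa(y-x)\quad\text{for }0\le x\le y\le1,\tag{C}$$

where $M<\infty$ and $\kappa>0$. The hypotheses of Theorem 1 imply (C), so the next corollary contains that theorem.

**Corollary 2** *Assume (C). For every admissible $(s,p,q)$ with $s\ne1$,*

$$d_n\asymp e_n\asymp n^{-(2\bar s-1)/6}\qquad(n\to\infty).\tag{6}$$

*The statement about $e_n$ also holds whenever $1/2<s<1$, $p>1$ and $1\le q\le\infty$. For admissible parameters with $s=1$, one has $n^{-1/6}\lesssim d_n,e_n\lesssim n^{-1/6+\varepsilon}$ for every $\varepsilon>0$.*

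For $p\ge2$ and $s<1$, the exponent in (6) is the one suggested by balancing the terms in Nickl's proof and ignoring logarithms. A single point where (C) fails can change it.

**Corollary 3** *Let $f$ be positive and continuously differentiable on $[0,1]$, with $-f'(x)\asymp|x-x_0|^{\gamma-1}$ for some $x_0\in(0,1)$ and $\gamma>1$. Let $1<p,q\le\infty$ and $\max(1/2,1/p)<s<1$. Then*

$$d_n\asymp e_n\asymp\begin{cases}n^{-(2s-1)/6},&(2s-1)(\gamma-1)p'<3,\\ n^{-(2s-1)/6}(\log n)^{1/q'},&(2s-1)(\gamma-1)p'=3,\\ n^{-(s+1/2-1/p)/(2\gamma+1)},&(2s-1)(\gamma-1)p'>3.\end{cases}$$

We turn to the limiting behaviour of $\hat P_n-P_n$ itself. For a function $y$ on an interval, let $\Gamma y$ be its least concave majorant minus $y$. Let $W$ be a two-sided Brownian motion, and let $\zeta$ be the stationary process obtained by applying $\Gamma$ to $t\mapsto W(t)-t^2$ on $\mathbb R$. With $f'$ the almost everywhere derivative of $f$, define on $[0,1]$

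$$\beta=E\zeta(0)\Big(\frac{2f^2}{|f'|}\Big)^{1/3},\qquad\sigma^2=\nu\Big(\frac{16f^5}{|f'|^4}\Big)^{1/3},\qquad\text{where }\ \nu=\int_{\mathbb R}\operatorname{Cov}(\zeta(0),\zeta(t))\,dt.$$

We shall see that $0<\nu<\infty$. Under (C), both $\beta$ and $\sigma$ are bounded. Put

$$T_n(h)=n^{5/6}\big((\hat P_n-P_n)h-E(\hat P_n-P_n)h\big).$$

**Theorem 3** *Assume (C), and let $(s,p,q)$ be admissible.*

*(a) If $s>1$, then*

$$E\sup_{h\in\mathcal H}\Big|n^{2/3}(\hat P_n-P_n)h+\int_0^1h'\beta\Big|\to0.$$

*In particular $n^{1/6}d_n\to\sup_{h\in\mathcal H}|\int_0^1h'\beta|$.*

*(b) The sequence $T_n$ is asymptotically tight in $\ell^\infty(\mathcal H)$ if and only if $s>3/2$. In that case*

$$\big(\sqrt n(P_n-P),\,T_n\big)\to_d(G_P,T)\quad\text{in }\ell^\infty(\mathcal H)^2,$$

*where $T$ is a centred Gaussian process, independent of $G_P$, with $ET(g)T(h)=\int_0^1g'h'\sigma^2$.*

*(c) Suppose also that $f(1)>0$ and that $f$ has a derivative on $[0,1]$ which is Hölder continuous of order $\alpha\in(0,1]$. Then (6) holds for $s=1$, $p>1$ as well. If $\alpha>1/2$ and $s>3/2$, the convergence in (b) holds with $-n^{-2/3}\int_0^1h'\beta$ in place of $E(\hat P_n-P_n)h$.*

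For a single smooth monotone $h$ and twice continuously differentiable $f$, the normal limit with these constants is due to Kulikov and Lopuhaä (2008). Theorem 3 adds uniformity in $h$ with its exact threshold, independence from $G_P$, and weaker assumptions on $f$.

## 3 Proofs

Write $D_n=\hat F_n-F_n$, $N=nF_n$ and $\hat N=n\hat F_n$, viewed as functions on $\mathbb R$. Almost surely $D_n\ge0$ vanishes outside $(0,1)$, and $\hat N$ is the least concave majorant of $N$ on $[0,\infty)$. Put $\delta=n^{-1/3}$ and

$$\Delta_ug(x)=g(x+u)-g(x),\qquad\nabla_ug(x)=g(x+u)-2g(x)+g(x-u).$$

By Komlós, Major and Tusnády (1975), the sample can be coupled with a standard Brownian bridge $B$ so that $Q=\sqrt n(F_n-F)-B\circ F$ satisfies

$$\big\|\,\|Q\|_\infty\big\|_{k,\Pr}\le C_kn^{-1/2}\log n,\qquad 1\le k<\infty.\tag{7}$$

**Proof. (Theorem 2)** We write $r=p'$.

**Step 1: Passage to distribution functions.** Let $\mathcal H_0\subset\mathcal H$ consist of the restrictions of the $C^\infty$ functions with $\|h\|_{s,p,q}\le 1$. For a bounded measurable $R$ vanishing outside $[0,1]$, put

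$$\|R\|_*=\sup_{h\in\mathcal H_0}\Big|\int h'R\Big|,\qquad\omega_j(R)=\sup_{0<u\le2^{-j}}\|\Delta_uR\|_r.$$

**Lemma 1** *Let $1\le p,q\le\infty$ and $s>0$. Then $\|R\|_*\asymp\|R\|_{1-s,r,q'}$. Moreover,*

$$\|R\|_*\asymp\big\|\big(2^{j(1-s)}\omega_j(R)\big)_j\big\|_{\ell^{q'}}\quad\text{if }s<1,\tag{8}$$

$$\|R\|_*\asymp\big\|\big(2^{j(1-s)}\|A_jR\|_r\big)_j\big\|_{\ell^{q'}}\quad\text{if }s>1\text{ and }R\ge0.\tag{9}$$

**Proof.** The norm $\|\cdot\|_{-s,r,q'}$ of a distribution is equivalent to the supremum of its values on Schwartz functions with $\|h\|_{s,p,q}\le1$ (Bahouri, Chemin and Danchin (2011), Proposition 2.76). Let $\chi$ be smooth, equal to one near $[0,1]$ and supported in $[-1,2]$. Multiplication by $\chi$ is bounded on Besov spaces, so $\|R\|_*\asymp\|R'\|_{-s,r,q'}$. Next,

$$\|R\|_{1-s,r,q'}\asymp\|R\|_{-s,r,q'}+\|R'\|_{-s,r,q'}$$

by Triebel (1983), 2.3.8. The first summand is bounded by a multiple of the second, because $R=\chi\cdot(1_{[0,3]}*R')$. This proves the first claim.

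Formula (8) is the description of Besov norms by the modulus of continuity (Triebel (1983), 2.5.12), together with $\|R\|_r\le\omega_0(R)$.

For negative smoothness, $\psi_j$ may be replaced by the $N(0,4^{-j})$ density $\varphi_j$ (Triebel (1992), 2.6.4). If $R\ge0$, then $A_jR\lesssim\varphi_j*R\lesssim\varphi_{j-1}*A_jR$ pointwise. This gives (9). ■

Since $u\mapsto\|\Delta_uR\|_r$ is even and subadditive, averaging gives

$$\omega_j(R)\lesssim2^j\int_0^{2^{-j}}\|\Delta_uR\|_r\,du.\tag{10}$$

Mollification does not increase Besov norms. Hence $\mathcal H_0$ is dense in $\mathcal H$ for the uniform norm when the parameters are admissible, and for the $L^2$-norm when $s>1/2$. Represent $G_P(h)$ as $\int h\,d(B\circ F)$. The path $B\circ F$ is determined by the values of $G_P$ at countably many smooth functions, so couplings with $G_P$ correspond to couplings with $B\circ F$. Integration by parts gives, in the respective parameter ranges,

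$$\|\hat P_n-P_n\|_{\mathcal H}=\|D_n\|_*,\qquad\|\sqrt n(\hat P_n-P)-G_P\|_{\mathcal H}=\|\sqrt n(\hat F_n-F)-B\circ F\|_*.$$

**Step 2: Lower bounds.** This step is valid for all $1\le p,q\le\infty$. Let $(x,u)$ be flat, and abbreviate $a=a(x,u)$ and $b=b(x,u)$. Then $0\le a-b\le3\sqrt b$. With $N^B=nF+\sqrt n\,B\circ F$, we claim that

$$E(\nabla_uN(x))_+\ge c\sqrt b,\qquad E(\nabla_uN^B(x))_+\ge c\sqrt b\tag{11}$$

for an absolute constant $c>0$.

The variable $\nabla_uN^B(x)$ is normal, with mean $b-a\ge-3\sqrt b$ and variance $a+b-(a-b)^2/n\ge2b$. This proves the second inequality.

The variable $S=\nabla_uN(x)$ is a sum of $n$ independent terms, equal to $1$ with probability $b/n$, to $-1$ with probability $a/n$, and to $0$ otherwise. Let $\Pr'$ be the law under which the first two probabilities both equal $(a+b)/(2n)$. Under $\Pr'$, the sum $S$ is symmetric, with second moment $a+b\geq 2b$ and fourth moment at most $4(a+b)^2$. The Paley–Zygmund inequality gives $\Pr'(S\ge\sqrt b)\ge1/32$. The likelihood ratio satisfies

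$$E\Big(\frac{d\Pr'}{d\Pr}\Big)^2\le\Big(1+\frac{(a-b)^2}{2nb}\Big)^n\le e^{9/2}.$$

By Cauchy–Schwarz, $\Pr(S\ge\sqrt b)\ge e^{-9/2}/32^2$, which proves (11).

Let $s<1$, and let $\tilde F$ be the distribution function of any random non-increasing density on $[0,1]$. Then $\nabla_u\tilde F(x)\le0$ for $u\le x$, so

$$2\omega_j(n\tilde F-N)\ge\big\|(\nabla_{2^{-j}}N)_+1_{\{w_j>0\}}\big\|_r.$$

Now (8), (11) and Jensen's inequality give $E\|n\tilde F-N\|_*\gtrsim\sqrt n\rho_n$. The same argument applies to $N^B$ under any coupling. This proves both lower bounds for all such estimators.

Let $s>1$. Concavity of $\hat N$ gives $nD_n(x)\ge\frac12(\nabla_uN(x))_+$ for $u\le x$. Hence $\sqrt n\,ED_n\gtrsim w$. By Jensen's inequality and (9), both $d_n$ and $e_n$ are at least $\sqrt n\|ED_n\|_*\gtrsim\rho_n$.

**Step 3: Increments of $D_n$.** Fix $x\in(0,1)$. For $0<u\le x$, the ratio $a(x,u)/u$ is non-decreasing in $u$ and $b(x,u)/u$ is non-increasing. Every value of the first ratio is at least every value of the second. Therefore $\sqrt{a(x,u)}-\sqrt{b(x,u)}$ is continuous and non-decreasing in $u$, and it tends to zero as $u\to0$. Let $\ell(x)>0$ be the largest $u\le x$ at which it is at most one.

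**Lemma 2** *For $1\le k<\infty$, $x\in(0,1)$ and $u>0$,*

$$\|nD_n(x)\|_{k,\Pr}\le C_k\Big(1+\sqrt{b(x,\ell(x))}\Big),\tag{12}$$

$$\big\|n\big(D_n(x)-D_n(x\pm u)\big)_+\big\|_{k,\Pr}\le C_k\Big(1+\sqrt{b(x,u\wedge\ell(x))}\Big).\tag{13}$$

**Proof.** Let $U(t)$ count the points in $[0,t]$ of a uniform sample of size $n$. For $L\ge1$ and every finite $m$,

$$\Big\|\sup_{nt\le L}|U(t)-nt|\Big\|_{m,\Pr}\le C_m\sqrt L.\tag{14}$$

For $L\le n/2$ this follows from Doob's inequality for the martingale $(U(t)-nt)/(1-t)$ and Rosenthal's inequality. For $L>n/2$ it follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

For $0<\varepsilon\le1$ put $S_\varepsilon=\sup_{t\in[0,1]}(|U(t)-nt|-\varepsilon nt)$. If $S_\varepsilon>z/\varepsilon$ with $z\ge1$, then for some $i\ge0$ the supremum in (14), with $L=2^iz/\varepsilon^2$, exceeds $2^{i-1}z/\varepsilon$. Thus $\Pr(S_\varepsilon>z/\varepsilon)\le C_m'\sum_i(2^iz)^{-m/2}$, and

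$$\|S_\varepsilon\|_{k,\Pr}\le C_k/\varepsilon.\tag{15}$$

Write $\ell=\ell(x)$, $b=b(x,\ell)$ and $\eta=1+2\sqrt b$. Then $a(x,\ell)\le b+\eta$, with equality if $\ell<x$. Considering $t\le\ell$ and $t>\ell$ separately, the monotonicity properties above give

$$b(x,t)\le\frac{bt}{\ell}+\eta\quad(t\ge0),\qquad a(x,t)\ge\frac{(b+\eta)t}{\ell}-\eta\quad(0\le t\le x).$$

Choose $\varepsilon=\eta/(2(b+\eta))$ and $\lambda=(b+\eta/2)/\ell$. Then $1/(2\eta)\le\varepsilon\le1/2$, and in the same ranges of $t$,

$$(1+\varepsilon)b(x,t)\le\lambda t+2\eta,\qquad(1-\varepsilon)a(x,t)\ge\lambda t-\eta.$$

It follows that

$$N(y)\le N(x)+\lambda(y-x)+2\eta+S^++S^-\qquad\text{for all }y\ge0,$$

where $S^+,S^-\geq0$ come from the counts to the right and left of $x$ and are stochastically bounded by $S_\varepsilon$. The right side is affine in $y$, so it also majorizes $\hat N$. Taking $y=x$ and using (15) proves (12).

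If $u\ge\ell$, then (13) follows from (12) and $D_n\ge0$. Otherwise put $\theta=u/\ell$. Concavity gives $\hat N(x\pm u)\ge(1-\theta)\hat N(x)+\theta N(x\pm\ell)$. Hence

$$n\big(D_n(x)-D_n(x\pm u)\big)\le\theta nD_n(x)+\Big[N(x\pm u)-N(x)-\theta\big(N(x\pm\ell)-N(x)\big)\Big].$$

The mean of the bracket is $b(x,u)-\theta b$ or $\theta a(x,\ell)-a(x,u)$, and both are at most $\theta\eta$. By (14), the centred bracket has $L^k$-norm at most $C_k(1+\sqrt{a(x,u)}+\theta\eta)$. Finally,

$$\sqrt{a(x,u)}\le1+\sqrt{b(x,u)},\qquad\theta\eta\le1+2\sqrt{\theta b}\le1+2\sqrt{b(x,u)}.$$

Together with (12), these bounds prove (13). ■

Put $\bar w_j=\sup_{i\ge j}w_i$. Let $2^{-i}$ be the largest power of two not exceeding $2^{-j}\wedge\ell(x)$. Then $b(x,2^{-j}\wedge\ell(x))\le2b(x,2^{-i})$, and either $b(x,2^{-i})<1$ or $(x,2^{-i})$ is flat. Consequently

$$1+\sqrt{b(x,2^{-j}\wedge\ell(x))}\lesssim1+\sqrt n\,\bar w_j(x).\tag{16}$$

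Note also that $\sqrt n\,\bar w_j\ge1$ wherever $\bar w_j>0$.

**Step 4: The upper bound in (3).** Let $k=\max(r,q')$, which is finite because $p,q>1$. For $s>1$, Minkowski's inequality, (12) and (16) give

$$\sqrt n\,\big\|\,\|A_jD_n\|_r\big\|_{k,\Pr}\lesssim\|A_jw\|_r+n^{-1/2}.$$

The claim follows from (9).

Let $s<1$, and put $Z(x,u)=n\max_\pm(D_n(x)-D_n(x\pm u))_+$. This vanishes for $x\notin(0,1)$. Separating the positive and negative parts of $\Delta_uD_n$ shows that $n\|\Delta_uD_n\|_r\le2\|Z(\cdot,u)\|_r$. By (10), $n\omega_j(D_n)\lesssim V_j+V_j'$, where

$$V_j=2^j\int_0^{2^{-j}}\|Z(\cdot,u)1_{\{\bar w_j>0\}}\|_r\,du$$

and $V_j'$ is defined in the same way with $\{\bar w_j=0\}$.

By (13), (16) and Minkowski's inequality, $\|V_j\|_{k,\Pr}\lesssim\sqrt n\sum_{i\ge j}\|w_i\|_r$. Since $s<1$, Young's inequality for sequences yields

$$E\big\|\big(2^{j(1-s)}V_j\big)_j\big\|_{\ell^{q'}}\lesssim\sqrt n\,\rho_n.\tag{17}$$

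For $V_j'$ we show that

$$\int_{\{\bar w_j=0\}}EZ(x,u)^r\,dx\lesssim\min(1,nu),\qquad u\le2^{-j}.\tag{18}$$

The integrand is bounded, by (13) and (16), so we may assume $nu\le1$. Since $\int_{\mathbb R}b(x,u)\,dx=nu$, the points of $(0,1)$ with $x\le nu$ or $b(x,u)>1$ contribute $O(nu)$. At the remaining points use

$$Z(x,u)\le\big(N(x+u)-N(x)\big)+\big(\hat N(x)-\hat N(x-u)\big).$$

The first term is binomial with mean $b(x,u)\le1$, so its $r$-th moment is $O(b(x,u))$. The second is at most $nu/x\le1$ by concavity, so it dominates its own $r$-th power, and its integral is at most $nu$. This proves (18).

Thus $EV_j'\lesssim\min(1,n2^{-j})^{1/r}$. If $s>1/p$, then $1-s<1/r$ and $\sum_j2^{j(1-s)}EV_j'\lesssim n^{1-s}$. With (8) and (17), this proves (3).

The condition $s>1/p$ was needed only at the levels $2^j>n$. For every $0<s<1$ we therefore have

$$\sqrt n\,E\big\|\big(2^{j(1-s)}\omega_j(D_n)\big)_{2^j\le n}\big\|_{\ell^{q'}}\lesssim\rho_n+n^{1/2-s}.\tag{19}$$

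**Step 5: The upper bound in (4).** Under the coupling (7), $R=\sqrt n(\hat F_n-F)-B\circ F$ equals $\sqrt nD_n+Q$. For $s>\max(1/2,1/p)$, $s\neq1$, it suffices to prove

$$E\|Q\|_*\lesssim n^{1/2-\bar s}\log n.\tag{20}$$

If $s>1$, this follows from $\|Q\|_*\lesssim\|Q\|_\infty$. If $s<1$, then (7) bounds the contribution of the levels $2^j\le n$ in (8).

For the other levels let $u<1/n$. Where $b=b(x,u)\le1$, binomial and normal moments give $E|\sqrt n\Delta_uQ(x)|^r\lesssim b+b^{r/2}$. The set where $b>1$ has measure at most $nu$, and there we use (7). Integration, with Jensen's inequality when $r<2$, gives

$$\sqrt n\,E\|\Delta_uQ\|_r\lesssim(nu)^{\min(1/2,1/r)}\log n.$$

Since $1-s<\min(1/2,1/r)$, (10) and summation prove (20).

Finally let $f$ be bounded and $1/2<s\le1/p$. The levels $2^j\le n$ of $R$ are controlled by (19) and (7). Daniels' inequality gives $\Pr(\|f_n\|_\infty>t\|f\|_\infty)\le1/t$; see the proof of Lemma 3 in Söhl (2015). Hence $E\|f_n\|_r\le E\|f_n\|_\infty^{1-1/r}\lesssim1$. For $u<1/n$ it follows that

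$$E\|\Delta_uR\|_r\lesssim\sqrt n\,u\,E\|f_n-f\|_r+\sqrt u\lesssim\sqrt u.$$

So the remaining levels contribute $O(n^{1/2-s})$. ■

**Proof. (Corollary 1)** Choose $x_1>0$ with $f(4x_1)>0$. On $[x_1/2,3x_1]$, the density lies between two positive constants. For $u\le x_1/2$,

$$\int_{x_1}^{2x_1}\big(a(x,u)-b(x,u)\big)\,dx\le\int_{x_1-u}^{x_1}b(x,u)\,dx\lesssim nu^2.$$

By Markov's inequality, $\sqrt a-\sqrt b\lesssim\sqrt{nu^3}$ on at least half of $[x_1,2x_1]$. Take $u=2^{-j}$ comparable to a sufficiently small multiple of $\delta$. For large $n$ we obtain $\|w_j\|_1\gtrsim\sqrt\delta$.

Keep only this level in $\rho_n$ if $s<1$, and only level zero if $s>1$. This proves (5), in fact for all $1\le p,q\le\infty$. As $\bar s>1/2$, the additive terms in (3) and (4) are $o(\rho_n)$.

If $f$ is a positive constant on an interval, then $\|w_j\|_1$ stays bounded away from zero for some fixed $j$, and so does $\rho_n$. Otherwise $P(x-u,x]>P(x,x+u]$ whenever $u\le x$ and the latter probability is positive. Hence $w_j(x)\to0$ for all $j,x$, and $w(x)\to0$ by continuity of $F$. Now $w\le1$, and $w_j(x)\le\sqrt{P(x,x+2^{-j}]}$ gives $\|w_j\|_{p'}\le2^{-j\min(1/2,1/p')}$. Dominated convergence shows that $\rho_n\to0$. ■

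**Proof. (Corollary 2)** For $s\ne1$ the lower bounds follow from Step 2 and (5). Under (C), a flat pair satisfies

$$n\kappa u^2/2\le a-b\le2\sqrt a\le2\sqrt{Mnu},$$

so $u\lesssim\delta$. Also $w_j\le\sqrt{M2^{-j}}$. Hence $\rho_n\lesssim\delta^{\bar s-1/2}$.

We have $\mathcal H^s_{pq}\subset\mathcal H^s_{p\infty}$. For $s>1$, the class $\mathcal H^s_{1q}$ lies in a multiple of $\mathcal H^{s_1}_{p_1\infty}$ for some $s_1,p_1>1$. Theorem 2 therefore gives all upper bounds for $s\ne1$, except the one for $d_n$ when $s=1/p<1$ and $q=1$.

In that case the levels $2^j\le n$ are covered by (19), used with the larger $\ell^1$-norm. Let $L$ be the largest number of observations in a cell $((i-1)/n,i/n]$. Binomial tail bounds give $EL\lesssim\log n$. Since $N(t)\le L(1+nt)$ for $t\geq0$, the same bound holds for $\hat N$. For $u\le1/n$ we get $\|n\Delta_uD_n\|_\infty\le2L$, while $\|n\Delta_uD_n\|_1\le2nu$. As $1-s=1/p'$, interpolation yields

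$$\sqrt n\sup_{2^j>n}2^{j(1-s)}\omega_j(D_n)\le2Ln^{1/2-s},$$

whose expectation is negligible.

An admissible ball with $s=1$ contains a multiple of $\mathcal H^2_{\infty\infty}$. It also lies in multiples of admissible balls of smoothness less than, and arbitrarily close to, one. This proves the last assertion. ■

**Proof. (Corollary 3)** For $u\le x\wedge(1-x)$,

$$a(x,u)-b(x,u)=n\int_{-u}^u(u-|t|)\,|f'(x+t)|\,dt\asymp nu^2(|x-x_0|+u)^{\gamma-1}.$$

Integrating only over $[-u,0]$ shows that the lower bound holds for all $u\le x<1$. Put $u=2^{-j}$ and $u_*=n^{-1/(2\gamma+1)}$. Then $w_j=0$ for $u>Cu_*$, and

$$2^{j(1-s)}\|w_j\|_{p'}\lesssim u^{s-1/2}\min\big(1,(nu^3)^{-1/(2p'(\gamma-1))}\big),$$

with the reverse inequality for $C/n\le u\le cu_*$.

These terms decay geometrically as $u$ decreases below $\delta$. On the $\asymp\log n$ levels between $\delta$ and $u_*$, they are proportional to $u^{s-1/2-3/(2p'(\gamma-1))}$. The sign of this exponent gives the three cases, and Corollary 1 applies. ■

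**Proof. (Theorem 3)** The passage to Brownian motion and the use of local majorants follow Durot and Tocquet (2003) and Kulikov and Lopuhaä (2006, 2008). We prove the required estimates, since $f$ need not be continuous here.

**Step 1: Localization.** We have

$$\Gamma y(x)=\sup_{u,v\ge0}\Big\{\frac{v\,y(x-u)+u\,y(x+v)}{u+v}-y(x)\Big\},\tag{21}$$

where $x-u$ and $x+v$ range over the domain of $y$, and the expression is zero if $uv=0$. Let $\Gamma_Ky(x)$ be the same supremum restricted to $u,v\le K\delta$. Both operators ignore affine functions and are $2$-Lipschitz for the uniform norm.

**Lemma 3** *Let $Y=\Phi+n^{-1/2}W\circ\Psi$ on $[0,1]$ or on $\mathbb R$. Suppose that $\Phi(x)+\kappa x^2/2$ is continuous and concave, and that $\Psi$ is non-decreasing and $M$-Lipschitz. For all $x$, all $K\ge1$ and all finite $k,m\ge1$,*

$$\|\Gamma Y(x)\|_{k,\Pr}\lesssim\delta^2,\qquad\|\Gamma Y(x)-\Gamma_KY(x)\|_{k,\Pr}\lesssim\delta^2K^{-m},$$

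*with constants depending only on $\kappa,M,k,m$. Moreover,*

$$|\operatorname{Cov}(\Gamma Y(x),\Gamma Y(x+\delta t))|\lesssim\delta^4(1+|t|)^{-2}.$$

**Proof.** By Brownian scaling, each moment of

$$S(x)=\sup_y\frac{|W(\Psi(y))-W(\Psi(x))|}{\sqrt\delta\,(1+|y-x|/\delta)}$$

is bounded uniformly in $x$ and $n$. The expression in (21) is at most

$$-\kappa uv/2+\delta^2S(x)(1+\sqrt{uv}/\delta)\le\delta^2\big(S(x)+S(x)^2/(2\kappa)\big).$$

This proves the first bound.

If $\Gamma Y(x)\ne\Gamma_KY(x)$, the majorant of $Y$ is affine on one of the intervals $[x-K\delta,x]$ and $[x,x+K\delta]$, and that interval lies in the domain. Let $z$ be its midpoint and $t=K\delta/2$. Then $0\le\nabla_tY(z)+\Gamma Y(z-t)+\Gamma Y(z+t)$, so

$$\kappa K^2/4\le(2+K)S(z)+\delta^{-2}\big(\Gamma Y(z-t)+\Gamma Y(z+t)\big).$$

By Markov's inequality, the probability of this event decays faster than any power of $K$. Since $0\le\Gamma_KY\le\Gamma Y$, Cauchy–Schwarz gives the second bound.

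For the third, let $|t|\ge2$ and $K=|t|/2$. Then $\Gamma_KY(x)$ and $\Gamma_KY(x+\delta t)$ are independent, and the first two bounds apply. ■

Take $B$ as in (7) and an independent standard normal $\xi$. Put $W(t)=B(t)+t\xi$ on $[0,1]$, and extend $W$ to a two-sided Brownian motion. On $[0,1]$ let $Y_\theta=\theta F+n^{-1/2}W\circ F$ and $Y=Y_1$. Then $F+n^{-1/2}B\circ F=Y_{1-\xi/\sqrt n}$.

By (21), the map $\theta\mapsto\Gamma Y_\theta(x)$ is non-negative, non-increasing, convex and $1$-Lipschitz. On $[1/2,\infty)$ its Lipschitz constant is therefore also at most $4\Gamma Y_{1/4}(x)$. Lemma 3, (7) and the normal tail bound for $|\xi|>\sqrt n/2$ give

$$\sup_{x\in[0,1]}\|D_n(x)-\Gamma Y(x)\|_{k,\Pr}\lesssim\frac{\log n}n=o(\delta^{5/2}).\tag{22}$$

Define $S_n(g)=\delta^{-5/2}\int_0^1g\,(\Gamma Y-E\Gamma Y)$, and define $S_n^K(g)$ likewise with $\Gamma_K$. For $k\ge2$ and $g\in L^2([0,1])$,

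$$\|S_n(g)\|_{k,\Pr}\lesssim\|g\|_2,\qquad\|S_n(g)-S_n^K(g)\|_{k,\Pr}\lesssim K^{-1}\|g\|_2.\tag{23}$$

To see this, let $V(x)$ be centred and depend only on the increments of $Y$ within distance $K\delta$ of $x$. Cut $[0,1]$ into blocks of length $2K\delta$. The integrals of $gV$ over alternate blocks are independent. The Marcinkiewicz–Zygmund and Cauchy–Schwarz inequalities give

$$\Big\|\int_0^1gV\Big\|_{k,\Pr}\lesssim\sqrt{K\delta}\,\|g\|_2\sup_x\|V(x)\|_{k,\Pr}.$$

Apply this to the centred versions of $\Gamma_1Y$ and of $\Gamma_{2^{i+1}K}Y-\Gamma_{2^iK}Y$. Summing over $i\geq0$ and using Lemma 3 proves (23).

**Step 2: Finite-dimensional limits.** Let $x\in(0,1)$ be a point where $f$ is differentiable. Then

$$\delta^{-2}\big(Y(x+\delta t)-Y(x)-f(x)\delta t\big)\to_d\sqrt{f(x)}\,W(t)+f'(x)t^2/2\tag{24}$$

in the topology of locally uniform convergence. By scaling, applying $\Gamma$ to the limit gives a copy of $c_1\zeta(\cdot/c_2)$, where

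$$c_1=(2f(x)^2/|f'(x)|)^{1/3},\qquad c_2=(4f(x)/f'(x)^2)^{1/3}.$$

Lemma 3 applies to $Y$, and with $n=1$ to the limit. It lets us pass from the truncated suprema, which are continuous functionals, to the full ones. Thus the finite-dimensional distributions and moments of $\delta^{-2}\Gamma Y(x+\delta\,\cdot)$ converge to those of $c_1\zeta(\cdot/c_2)$.

The covariance bound in Lemma 3 shows that $\nu$ is finite and permits dominated convergence. Using also (22), we obtain, for continuous $g$,

$$\delta^{-2}ED_n\to\beta\ \text{ boundedly and a.e. on }[0,1],\qquad\operatorname{Var}S_n(g)\to\int_0^1g^2\sigma^2.\tag{25}$$

Let $h$ also be continuous, and put $I(h)=\int_0^1h\,d(W\circ F)$. For fixed $K$,

$$\operatorname{Cov}(S_n^K(g),I(h))=\int_0^1g(x)\operatorname{Cov}\Big(\delta^{-2}\Gamma_KY(x),\ \delta^{-1/2}\int_{|y-x|\le K\delta}h(y)\,dW(F(y))\Big)dx.$$

The integrand is bounded. By (24), it converges almost everywhere to a multiple of the covariance between the truncated supremum at zero and $W(K)-W(-K)$. Reflection of time preserves the first variable and changes the sign of the second. So the limit is zero.

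Cutting into blocks of length $2K\delta$ writes $S_n^K(g)+I(h)$ as a sum of $O(1/\delta)$ centred, one-dependent variables, each with $L^4$-norm $O(\sqrt\delta)$. By the central limit theorem for such arrays (Orey (1958)), its Lévy distance from the centred normal law of the same variance tends to zero. Letting $K\to\infty$ and using (23) and (25), we get

$$S_n(g)+I(h)\to_dN\Big(0,\int_0^1g^2\sigma^2+Ph^2\Big).$$

For smooth $h$, (7) and (22) give

$$T_n(h)=-S_n(h')+o_P(1),\qquad\sqrt n(P_n-P)h=I(h-Ph)+o_P(1).$$

The Cramér–Wold device now gives the joint finite-dimensional convergence in (b) for smooth functions.

**Step 3: Uniformity.** For $1\le r<\infty$,

$$E\|\psi_j*(D_n-ED_n)\|_r\lesssim\delta^2\min\big(1,\sqrt{2^j\delta}\big).\tag{26}$$

The first bound follows from Young's inequality, Lemma 3 and (22). The second follows from (22) and (23), because $\|\psi_j(x-\cdot)1_{[0,1]}\|_2\lesssim2^{j/2}/(1+x^2)$.

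By Lemma 1, $E\|D_n-ED_n\|_*$ is therefore $o(\delta^2)$ for $s>1$ and $O(\delta^{5/2})$ for $s>3/2$. For $p=1$ we first embed $\mathcal H$ in a ball with slightly larger $p$ and slightly smaller $s$.

If $s>1$, the derivatives of the functions in $\mathcal H$ are bounded in $L^{r'}([0,1])$ for some $r<\infty$. By (25), $\delta^{-2}ED_n\to\beta$ in $L^r([0,1])$. This proves (a).

If $s>3/2$, choose $s_1\in(3/2,s)$ and $p_1\ge p$ with $p_1>1$ and $s_1-1/p_1<s-1/p$. By compact embedding and mollification, for each $\varepsilon>0$ the class $\mathcal H$ is covered by finitely many sets $h_i+\varepsilon\mathcal H^{s_1}_{p_1\infty}$ with smooth $h_i$. We have just shown that $\sup_nE\|T_n\|_{\mathcal H^{s_1}_{p_1\infty}}<\infty$. Hence $T_n$ is asymptotically tight.

Derivatives of functions in $\mathcal H^{s_1}_{p_1\infty}$ are bounded in $L^2([0,1])$, so the same approximation extends Step 2 to all of $\mathcal H$. Since $\mathcal H$ is Donsker, the convergence in (b) follows.

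**Step 4: Necessity of $s>3/2$.** Fix a nonzero smooth $\phi\ge0$ supported in $(0,1)$. We first prove that $\nu>0$. Put $X(t)=W(t)-t^2$ and, for $A>0$,

$$L=\exp\Big(A\int\phi'\,dW-A^2\|\phi'\|_2^2/2\Big).$$

By the Cameron–Martin formula,

$$c(t):=\operatorname{Cov}(\zeta(t),L)=E\Gamma(X+A\phi)(t)-E\Gamma X(t).$$

This function is integrable by Lemma 3, and it is non-negative outside $[0,1]$. On $[0,1]$, restricting (21) to that interval gives

$$c(t)\ge A\,\Gamma(\phi|_{[0,1]})(t)-2E\sup_{[0,1]}|X|-E\zeta(0).$$

Since $\phi$ is not concave on $[0,1]$, we have $\int c>0$ for large $A$. The translates $L_i$ of $L$ to the intervals $[i,i+1]$ are independent. By stationarity, as $m\to\infty$,

$$\frac1m\operatorname{Cov}\Big(\int_0^m\zeta,\ \sum_{i=0}^{m-1}L_i\Big)\to\int c,\qquad\frac1m\operatorname{Var}\int_0^m\zeta\to\nu.$$

Cauchy–Schwarz gives $\nu\operatorname{Var}L\ge(\int c)^2>0$.

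Now let $s\le3/2$. For signs $\epsilon_i=\pm1$ define

$$h_{j,\epsilon}=c_02^{-3j/2}\sum_{i=0}^{2^j-1}\epsilon_i\,\phi(2^j\cdot-i).$$

Interpolating between the $L^p$-norms of $h_{j,\epsilon}$ and $h_{j,\epsilon}''$ bounds $\|h_{j,\epsilon}\|_{3/2,p,1}$ by a multiple of $c_0$. So all these functions lie in $\mathcal H$ if $c_0>0$ is small.

Suppose that $T_n$ were asymptotically tight. By Step 2, $T$ would be a tight Gaussian process on these functions together with zero. It would then have uniformly continuous paths for its covariance semimetric (van der Vaart and Wellner (1996), Example 1.5.10), and an integrable supremum. Since $\operatorname{Var}T(h_{j,\epsilon})\lesssim2^{-j}$, this forces $E\max_\epsilon T(h_{j,\epsilon})\to0$. However,

$$E\max_\epsilon T(h_{j,\epsilon})\asymp2^{-j/2}\sum_i\|\sigma\phi'(2^j\cdot-i)\|_2\ge\sum_i\int_0^1\sigma|\phi'(2^j\cdot-i)|\to\|\phi'\|_1\int_0^1\sigma>0.$$

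This contradiction completes (b).

**Step 5: Proof of (c).** Let $K=n^\varepsilon$ with $\varepsilon>0$ small, put $l=K\delta$, and fix $x\in[l,1-l]$. Define

$$\tau(t)=\frac{F(x+t)-F(x)}{f(x)},\qquad Y^x(z)=\frac{f'(x)z^2}2+\frac{W(F(x)+f(x)z)-W(F(x))}{\sqrt n}.$$

By scaling, $E\Gamma Y^x(0)=\delta^2\beta(x)$. Uniformly in $x$ and $|t|\le l$, we have $\tau(t)=t(1+O(l))$ and

$$Y(x+t)-Y(x)-f(x)t=Y^x(\tau(t))+O(l^{2+\alpha}).$$

Replacing $(u,v)$ by $(-\tau(-u),\tau(v))$ changes the weights in (21) by $O(l)$. Also $E\sup_{|z|\le2l}|Y^x(z)|\lesssim l^2$. Hence $\Gamma_KY(x)$ differs in mean by $O(l^{2+\alpha})$ from the supremum (21) at zero for $Y^x$ restricted to $[\tau(-l),\tau(l)]$. For large $n$, this supremum lies between $\Gamma_{K/2}Y^x(0)$ and $\Gamma Y^x(0)$.

Apply Lemma 3 with $m$ large, and (22). On the two boundary intervals of length $l$, use the boundedness in (25). With $\beta$ extended by zero, this gives

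$$\|\delta^{-2}ED_n-\beta\|_r\lesssim n^{3\varepsilon}(\delta^\alpha+\delta^{1/r}),\qquad1\le r<\infty.\tag{27}$$

If $s>3/2$, the derivatives of the functions in $\mathcal H$ are bounded in $L^{r'}([0,1])$ for some $r<2$. For $\alpha>1/2$ and small $\varepsilon$, the right side of (27) is then $o(n^{-1/6})$. This justifies the explicit centring.

Finally let $s=1$, $p>1$ and $r=p'$. We show that $E\|D_n\|_{0,r,1}\lesssim\delta^2$. For the levels $2^j\le1/\delta$ this follows from (26), (27) and $\|\beta\|_{0,r,1}<\infty$. The last bound holds because $\beta$ is Hölder continuous on $[0,1]$.

For the other levels choose $s_1$ with $\max(2/3,1/p)<s_1<1$. By Lemma 1 and Corollary 2, they contribute at most

$$\delta^{1-s_1}E\|D_n\|_{1-s_1,r,1}\lesssim\delta^{1-s_1}\delta^{1+s_1}=\delta^2.$$

Thus $d_n\lesssim n^{-1/6}$. Applying (20) with $s_1$ in place of $s$ gives $e_n\lesssim n^{-1/6}$. The matching lower bounds are in Corollary 2. ■

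## References

[1] BAHOURI, H., CHEMIN, J.-Y. and DANCHIN, R. (2011). *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer, Heidelberg.

[2] BIRGÉ, L. (1989). The Grenander estimator: a nonasymptotic approach. *Ann. Statist.* **17** 1532–1549.

[3] CATOR, E. (2008). Technical report: Adaptivity and optimality of the monotone least squares estimator for four different models. arXiv:0805.1855.

[4] DUROT, C. and TOCQUET, A.-S. (2003). On the distance between the empirical process and its concave majorant in a monotone regression framework. *Ann. Inst. H. Poincaré Probab. Statist.* **39** 217–240.

[5] GRENANDER, U. (1956). On the theory of mortality measurement. II. *Skand. Aktuarietidskr.* **39** 125–153.

[6] JANKOWSKI, H. (2014). Convergence of linear functionals of the Grenander estimator under misspecification. *Ann. Statist.* **42** 625–653.

[7] KIEFER, J. and WOLFOWITZ, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. verw. Gebiete* **34** 73–85.

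[8] KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. verw. Gebiete* **32** 111–131.

[9] KULIKOV, V.N. and LOPUHAÄ, H.P. (2006). The limit process of the difference between the empirical distribution function and its concave majorant. *Statist. Probab. Lett.* **76** 1781–1786.

[10] KULIKOV, V.N. and LOPUHAÄ, H.P. (2008). Distribution of global measures of deviation between the empirical distribution function and its concave majorant. *J. Theoret. Probab.* **21** 356–377.

[11] LOPUHAÄ, H.P. and MUSTA, E. (2018). The distance between a naive cumulative estimator and its least concave majorant. *Statist. Probab. Lett.* **139** 119–128. arXiv:1706.05173.

[12] NICKL, R. (2008). Uniform central limit theorems for the Grenander estimator. Preprint, University of Connecticut.

[13] NICKL, R. and PÖTSCHER, B.M. (2007). Bracketing metric entropy rates and empirical central limit theorems for function classes of Besov- and Sobolev-type. *J. Theoret. Probab.* **20** 177–199.

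[14] OREY, S. (1958). A central limit theorem for $m$-dependent random variables. *Duke Math. J.* **25** 543–546.

[15] SÖHL, J. (2015). Uniform central limit theorems for the Grenander estimator. *Electron. J. Stat.* **9** 1404–1423. arXiv:1411.6419.

[16] TRIEBEL, H. (1983). *Theory of Function Spaces*. Birkhäuser, Basel.

[17] TRIEBEL, H. (1992). *Theory of Function Spaces II*. Birkhäuser, Basel.

[18] VAN DER VAART, A.W. and WELLNER, J.A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

[19] WANG, Y. (1994). The limit distribution of the concave majorant of an empirical distribution function. *Statist. Probab. Lett.* **20** 81–84.

[20] *The Positivity Barrier in Empirical-to-Gaussian Approximation* (2026). Preprint, arXiv:2612.19842.
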